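\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{maintheorem}{Theorem}
\renewcommand{\themaintheorem}{\Alph{maintheorem}}
\newtheorem{maincorollary}[maintheorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\LD}{\mathrm{LD}}
\newcommand{\err}{\mathrm{err}}

\title{A Ramsey-Free Proof of the General\\ `Private Learning Implies Online Learning' Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fioravanti, Hanneke, Moran, Schefler, and Tsubari proved that a differentially private PAC learner for a class of Littlestone dimension $d$ needs $m=\Omega(\log^\star d)$ examples, even when the concepts are partial and the label space is infinite. Their argument combines a quantitative Ramsey theorem for trees, an analysis of comparison-based learners, and the lower bound of Bun, Nissim, Stemmer, and Vadhan for the interior point problem.

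We give a proof that consists of one short induction and one short reduction. The only result it quotes is Hoeffding's inequality for fair coins. The induction, modeled on that of Bun et al., shows that a private algorithm which receives a few vertices of a branch, and must output a ``thin'' set of vertices, can be made to miss all of them. The reduction shows that a PAC learner yields a thin set that does not miss. The proof allows $\delta$ as large as $1/(12m)$, and under the hypotheses of the original theorem it gives the stronger bound $m=\Omega(\log^\star d\cdot\log\log^\star d)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

\paragraph{Differential Privacy and Online Learning.}
A private PAC learner~\cite{KLNRS11} must output an accurate hypothesis whose distribution barely changes when one training example is replaced~\cite{DMNS06}. For total binary classes, such a learner exists exactly when the Littlestone dimension is finite~\cite{ALMM19,BLM20}, which is also the condition for online learnability~\cite{Lit88}. Alon, Livni, Malliaris, and Moran~\cite{ALMM19} proved necessity in two stages. A class of large Littlestone dimension contains many thresholds, and Ramsey's theorem is used to show that thresholds are hard to learn privately. Jung, Kim, and Tewari~\cite{JKT20} followed the same route for finitely many labels.

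\paragraph{Partial Concepts and Infinite Label Spaces.}
Once concepts may be partial, or labels infinite in number, a class can shatter deep trees without containing many thresholds~\cite{AHHM21,FHMST24}. Fioravanti, Hanneke, Moran, Schefler, and Tsubari~\cite{FHMST24} showed that the lower bound survives nonetheless. Their proof has five components:
\begin{enumerate}
\item[(i)] a conversion of PAC learners into empirical learners, quoted from~\cite{BNSV15};
\item[(ii)] a Ramsey theorem for chains in trees, with tower-type bounds, which makes the learner approximately comparison-based on a subtree;
\item[(iii)] a proof that a private comparison-based learner is accurate on a long stretch of the branch between two of its examples;
\item[(iv)] a reduction that uses this stretch to solve the interior point problem;
\item[(v)] the lower bound for the interior point problem, quoted from~\cite{BNSV15}.
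\end{enumerate}

\paragraph{Our Contribution.}
We prove the same theorem from two lemmas, both proved here in full. Components (ii) and (iii) disappear: with the right input distribution, the accurate stretch is supplied by the definition of PAC learning. Components (iv) and (v) each rest on hiding the tail of a random branch, and we merge them into a single induction in which that argument is made once. The notion that permits the merger is that of a \emph{thin} set of vertices. In place of (i) we need only a few lines of group privacy.

This paper concerns the learning theorem of~\cite{FHMST24}. The Ramsey theorems developed there have their own interest, and we neither use nor reprove them.

\paragraph{Organization.}
The results and their relation to earlier work occupy the remainder of this section. Section~\ref{sec:overview} explains the ideas and where they come from, and Section~\ref{sec:prelim} fixes definitions. The complete proof is in Sections~\ref{sec:thin} and~\ref{sec:learning}.

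\subsection{Main Results}\label{sec:results}

Throughout, $\cH$ is a class of possibly partial concepts over an arbitrary label space, and learners may be improper.

\begin{maintheorem}\label{thm:main}
Suppose that $\LD(\cH)\ge d$. Let $\cA$ be a $(\frac14,\frac12)$-accurate learner for $\cH$ with sample complexity $m$ that is $(\epsilon,\delta)$-differentially private, where $\epsilon\le\ln 2$ and $\delta\le\frac1{12m}$. Then
\[
m\ \ge\ \tfrac17\log^\star d .
\]
\end{maintheorem}

The theorem of~\cite[Section 1.1.2]{FHMST24} concludes $m=\Omega(\log^\star d)$ from $(10^{-4},10^{-4})$-accuracy, $\epsilon=10^{-3}$, and $\delta\le 1/(10^3m^2)$. Each of these assumptions implies the corresponding one above, so Theorem~\ref{thm:main} contains it. The qualitative consequence drawn there also follows from our proof, for every constant $\epsilon$.

\begin{maincorollary}[Private Learning Implies Online Learning]\label{cor:qual}
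If $\cH$ is DP-learnable, then $\LD(\cH)<\infty$.
\end{maincorollary}

Changing one parameter in the proof gives a larger bound when $\delta$ is as small as in~\cite{FHMST24}.

\begin{maincorollary}[A Sharper Bound for Smaller $\delta$]\label{cor:sharp}
In the setting of Theorem~\ref{thm:main}, if $d\ge3$ and $\delta\le\frac1{12m^2}$, then $m=\Omega(\log^\star d\cdot\log\log^\star d)$, with a universal implied constant.
\end{maincorollary}

\subsection{Additional Related Work}\label{sec:related}

\paragraph{Lower Bounds for Total Binary Classes.}
Dharangutte and Sanyal~\cite{DS26a} extended the threshold lower bound to $\delta\le c/m$, using Ramsey's theorem and the discrete Hilbert inequality. In later work~\cite{DS26b} they characterized private sample complexity and obtained the order $\log^\star d\cdot\log\log^\star d$ as a lower bound for total binary classes at $\delta=m^{-2}$. Yu, Deng, and Liu~\cite{YDL26} gave another characterization and showed that this order is tight for thresholds. They describe their threshold bound as a direct resampling argument, so we claim no priority for avoiding Ramsey's theorem in that special case. They pass from infinite Littlestone dimension to hardness by extracting thresholds.

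All three papers treat total binary classes, and they precede the improved parameters of Theorem~\ref{thm:main} and Corollary~\ref{cor:sharp} in that setting. For partial concepts and arbitrary labels, the only earlier approach we know is the tree-Ramsey method of~\cite{FHMST24}, which was subsequently carried over to list learning~\cite{HMST25}.

\paragraph{The Converse Direction.}
For partial classes the converse of Corollary~\ref{cor:qual} is now known to fail, already at Littlestone dimension one~\cite{DAm26,MSY26}.

\section{Proof Overview and Technical Highlights}\label{sec:overview}

Identify the vertices of a tree with words over an alphabet. Call a set of vertices thin if a random downward path, started anywhere, is unlikely to enter it after its starting point. We study the following task: given $k$ vertices of one branch, output a thin set that contains at least one of them.

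\paragraph{Step 1: The Task Cannot Be Solved Privately.}
From an algorithm for $k+1$ vertices of a large tree we build one for $k$ vertices of a small tree. The leaves of the small tree, read from left to right, are matched with levels of the large tree. This lets us place the $k$ inputs along a random branch $z$ of the large tree, and we use the end of $z$ as the extra input. By privacy, the output behaves almost as though the extra input were absent. Being thin, it is then unlikely to meet $z$ below the $k$ real inputs. So if it contains an input, the last level at which it meets $z$ typically lies among their levels. That level names a leaf of the small tree, and the path to this leaf is a thin set containing one of the original inputs.

The recursion is adapted from the interior point lower bound of Bun, Nissim, Stemmer, and Vadhan~\cite{BNSV15}. Encoding numbers as prefix lengths of a random word, appending that word as an extra input, and removing it by privacy are their ideas. In their argument the output is a single word. We observe that it can be any thin set, and this is what brings improper learners within reach.

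\paragraph{Step 2: A Learner Solves the Task.}
Cut a Littlestone tree into long blocks of levels, and regard each way of crossing a block as one letter. A fixed hypothesis errs on at least half of a random crossing in expectation, so the crossings on which it is accurate form a thin set. Testing a hypothesis on long stretches of a random branch, and looking for the deepest accurate one, are ideas from~\cite{FHMST24}.

The difference lies in what the learner is given. In~\cite{FHMST24} each input becomes a single example. Accuracy must then be transferred from the examples to the points between them, and Ramsey theory serves that purpose. Here each input becomes an entire block, and the learner receives independent draws from the union of the $k$ blocks. Its sample complexity does not depend on their length. Its population error is the average of its errors on the blocks, so it is accurate on one of them.

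\section{Preliminaries}\label{sec:prelim}

\subsection{Combinatorics}

For a finite nonempty alphabet $\Sigma$, let $\Sigma^{\le n}$ be the set of \emph{nonempty} words of length at most $n$. The prefix of length $t$ of a word $z$ is written $z_{\le t}$. A \emph{chain} is a tuple $U=(u_1,\dots,u_k)$ of words in $\Sigma^{\le n}$ that are all prefixes of a common word; they may repeat and may come in any order. A set \emph{hits} $U$ if it contains some $u_i$.

\begin{definition}[Thin Set]\label{def:thin}
Let $z$ be uniform in $\Sigma^n$. A set $G\subseteq\Sigma^{\le n}$ is \emph{$q$-thin} if for every $0\le t<n$ and every $u\in\Sigma^t$,
\[
\Pr\bigl[\,z_{\le s}\in G\text{ for some }s>t \bigm| z_{\le t}=u\,\bigr]\le 1/q .
\]
\end{definition}

For example, over the alphabet $[q]=\{1,\dots,q\}$, the nonempty prefixes of a word $w\in[q]^n$ form a $q$-thin set, because the event in the definition forces $z_{t+1}=w_{t+1}$. The empty set is also $q$-thin.

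\subsection{Learning}

\paragraph{PAC Learning.}
A partial concept is a map $c:\cX\to\cY\cup\{\star\}$, where $\star\notin\cY$ stands for ``undefined''. A collection of examples from $\cX\times\cY$ is \emph{realizable} if a single $c\in\cH$ satisfies $c(x)=y$ for all its members $(x,y)$. The error of a hypothesis $h:\cX\to\cY$ on a distribution $\cD$ is $\err_\cD(h)=\Pr_{(x,y)\sim\cD}[h(x)\ne y]$. A randomized algorithm $\cA$ is an \emph{$(\alpha,\beta)$-accurate learner with sample complexity $m\ge1$} if
\[
\Pr_{S\sim\cD^m,\ h\sim\cA(S)}[\err_\cD(h)\ge\alpha]\le\beta
\]
for all realizable $\cD$. We use this guarantee only for distributions whose support is a finite realizable set.

\paragraph{Littlestone Dimension.}
Consider a complete binary tree with an instance from $\cX$ at each internal vertex and two distinct labels from $\cY$ on the two edges leaving that vertex. Every edge then carries an example, made of the instance above it and its own label. The tree is \emph{shattered} if the examples along each root-to-leaf path are realizable. The \emph{Littlestone dimension} $\LD(\cH)$ is the supremum of the depths of shattered trees.

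\paragraph{Differential Privacy.}
An algorithm $\cM$ on tuples of a fixed length is \emph{$(\epsilon,\delta)$-differentially private} (DP) if
\[
\Pr[\cM(U)\in E]\le e^\epsilon\Pr[\cM(U')\in E]+\delta
\]
for all events $E$ and all tuples $U,U'$ that differ in one entry. The inequality is clearly preserved by applying a function to the output, and by averaging over randomness chosen independently of the input. As in~\cite{FHMST24}, a class is \emph{DP-learnable} if for every $m$ it has an $(\alpha(m),\beta(m))$-accurate, $(\epsilon(m),\delta(m))$-DP learner with sample complexity $m$, where $\alpha(m),\beta(m)\to0$, $\epsilon(m)=O(1)$, and $\delta(m)=m^{-\omega(1)}$.

\paragraph{Hoeffding's Inequality~\cite{Hoe63}.}
The probability that $L$ independent fair coins show at most $L/4$ heads is at most $e^{-L/8}$.

\subsection{Additional Notation}

We write $\log^\star x$ for the number of base-two logarithms needed to bring $x$ to at most $1$. Given an integer $q\ge3$, put
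\[
n_0=q,\qquad n_{k+1}=2^{2^{n_k}} .
\]
Since $n^n$ and $8n^2$ are both smaller than $2^{2^n}$ for $n\ge3$, and $n_k\ge q$, we have
\begin{equation}\label{eq:tower}
q^{n_k}<n_{k+1},\qquad 8n_k^2<n_{k+1},\qquad \log^\star n_k=\log^\star q+2k .
\end{equation}

\section{An Impossibility Result for Thin Sets}\label{sec:thin}

\begin{lemma}[Private Thin Sets Miss a Chain]\label{lem:miss}
Let $q\ge3$ and $k\ge0$ be integers and let $\Sigma$ be any finite alphabet. Let $\cM$ be an $(\epsilon,\delta)$-DP algorithm that maps $k$-tuples of words in $\Sigma^{\le n_k}$ to $q$-thin subsets of $\Sigma^{\le n_k}$. Then some chain $U$ satisfies
\[
\Pr[\cM(U)\text{ hits }U]\le k\gamma,\qquad\text{where }\gamma=e^\epsilon/q+\delta .
\]
\end{lemma}

\begin{proof}
We use induction on $k$, for all alphabets at once. The case $k=0$ holds because no set hits the empty tuple. Assume the lemma for $k$, let $\cM$ be an algorithm for $k+1$ words, and write $n=n_k$ and $N=n_{k+1}$.

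List $[q]^n$ in lexicographic order as $w_1,\dots,w_{q^n}$. For $v\in[q]^{\le n}$, let $t(v)$ be the first index such that $v$ is a prefix of $w_{t(v)}$. By~\eqref{eq:tower}, $t(v)\le q^n<N$. Define an algorithm on $k$-tuples of words in $[q]^{\le n}$ as follows.

\begin{quote}
\textbf{Algorithm $\cM'(v_1,\dots,v_k)$.}
\begin{enumerate}
\item Draw $z\in\Sigma^N$ uniformly and form the chain $U_z=(z_{\le t(v_1)},\dots,z_{\le t(v_k)},\,z)$.
\item Draw $G\sim\cM(U_z)$.
\item Find the largest $s\in[q^n]$ with $z_{\le s}\in G$, and output the set of nonempty prefixes of $w_s$. If there is no such $s$, output $\emptyset$.
\end{enumerate}
\end{quote}

The outputs of $\cM'$ are $q$-thin. For fixed $z$, changing one $v_i$ changes at most one entry of $U_z$, so $\cM'$ is $(\epsilon,\delta)$-DP. By induction there is a chain $V=(v_1,\dots,v_k)$ that $\cM'(V)$ hits with probability at most $k\gamma$. Run $\cM'$ on $V$, and put $t^*=\max_i t(v_i)$, with $t^*=0$ if $k=0$. Say that a set \emph{overshoots} if it contains a prefix of $z$ longer than $t^*$.

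\medskip\noindent
\emph{The set $G$ overshoots with probability at most $\gamma$.}
Let $U'_z$ be $U_z$ with its last entry replaced by a fixed word, and draw $G'\sim\cM(U'_z)$. The tuple $U'_z$ depends on $z$ only through $z_{\le t^*}$. Hence, given $z_{\le t^*}$ and $G'$, the remaining letters of $z$ are still uniform. As $G'$ is $q$-thin, it overshoots with probability at most $1/q$. Applying privacy for each fixed $z$ and averaging gives
\[
\Pr[G\text{ overshoots}]\le e^\epsilon\Pr[G'\text{ overshoots}]+\delta\le\gamma .
\]

\noindent
\emph{If $G$ hits $U_z$ and does not overshoot, then the output of $\cM'$ hits $V$.}
In this case $z\notin G$, because $N>t^*$. So $G$ contains some $z_{\le t(v_i)}$, and the index $s$ in the last step exists and satisfies $t(v_i)\le s\le t^*$. Let $v$ be the shortest word of $V$. Since $V$ is a chain, both $w_{t(v_i)}$ and $w_{t^*}$ begin with $v$. The words beginning with $v$ are consecutive in lexicographic order, so $w_s$ begins with $v$ too. Thus $v$ belongs to the output.

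\medskip
Together these show that $\Pr[G\text{ hits }U_z]\le\gamma+k\gamma$ for a random $z$. Some fixed $z$ therefore satisfies the same bound, and $U_z$ is the required chain.
\end{proof}

\section{The Lower Bound for Private PAC Learning}\label{sec:learning}

In the next two statements, $\cA$ is a $(\frac14,\frac12)$-accurate, $(\epsilon,\delta)$-DP learner for $\cH$ with sample complexity $m$. We assume $\epsilon\ge\ln2$, which can be arranged by increasing $\epsilon$. For an integer $k\ge1$ put
\[
\delta_k=\delta\cdot\exp\bigl((e^\epsilon-1)m/k\bigr).
\]

\begin{lemma}[Learners Give Thin Sets That Hit]\label{lem:hit}
Let $k\ge1$ and $n\ge q\ge3$ be integers with $\LD(\cH)\ge8n^2$. Then for some finite alphabet $\Sigma$ there is an $(\epsilon m,\delta_k)$-DP algorithm $\cM$ that maps $k$-tuples of words in $\Sigma^{\le n}$ to $q$-thin subsets of $\Sigma^{\le n}$, such that $\Pr[\cM(U)\text{ hits }U]\ge\frac12$ for every chain $U$.
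\end{lemma}

We prove this lemma in Section~\ref{sec:hit}. Setting it against Lemma~\ref{lem:miss} bounds the Littlestone dimension.

\begin{proposition}\label{prop:bound}
If the integers $k\ge1$ and $q$ satisfy $k\delta_k<\frac14$ and $q\ge4ke^{\epsilon m}$, then $\LD(\cH)$ is finite and
\[
\log^\star\LD(\cH)\le\log^\star q+2k+2 .
\]
\end{proposition}

\begin{proof}
By~\eqref{eq:tower} it suffices to show that $\LD(\cH)<n_{k+1}$. Otherwise Lemma~\ref{lem:hit} applies with $n=n_k$, and Lemma~\ref{lem:miss} for the resulting algorithm gives $\frac12\le k\,(e^{\epsilon m}/q+\delta_k)<\frac14+\frac14$, a contradiction.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and the Corollaries}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\epsilon=\ln2$, $k=m$, and $q=8^m\ge4m2^m$. Then $k\delta_k=em\delta\le e/12<\frac14$. Since $\log^\star(8^m)\le3m$, Proposition~\ref{prop:bound} gives $\log^\star d\le5m+2\le7m$.
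\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:qual}]
Fix a constant $\epsilon\ge\ln2$ that bounds $\epsilon(m)$. For large $m$ the learner is $(\frac14,\frac12)$-accurate and $m\,\delta(m)\exp(e^\epsilon-1)<\frac14$. Apply Proposition~\ref{prop:bound} with $k=m$ and any sufficiently large $q$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
Take $\epsilon=\ln2$ and $q=8^m$ again, but now let $k=\lceil m/\ln(em)\rceil\le m$. Then $k\delta_k\le m\cdot\delta\cdot em\le e/12<\frac14$, so
\[
\log^\star d\le\log^\star(8^m)+2k+2=O\bigl(m/\ln(em)\bigr).
\]
Thus $m=\Omega(\log^\star d\cdot\ln(em))$, and $\ln(em)=\Omega(\log\log^\star d)$ by Theorem~\ref{thm:main}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hit}}\label{sec:hit}

\begin{proof}
Let $L=8n$ and $\Sigma=\{0,1\}^L$, and fix a shattered tree of depth $nL$. Reading bits as left and right turns, a word $u\in\Sigma^t$ describes a path of $tL$ edges from the root. Call the last $L$ of these edges the \emph{block} of $u$, and let $\cD_u$ be the distribution of the example on a uniformly random edge of the block. For a hypothesis $h$, set
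\[
G_h=\bigl\{u\in\Sigma^{\le n}:\ \err_{\cD_u}(h)\le\tfrac14\bigr\}.
\]

\begin{quote}
\textbf{Algorithm $\cM(u_1,\dots,u_k)$.}
\begin{enumerate}
\item Draw a sample $S$ of $m$ independent examples from $\cD=\frac1k\sum_{i=1}^k\cD_{u_i}$.
\item Draw $h\sim\cA(S)$ and output $G_h$.
\end{enumerate}
\end{quote}

\noindent\textbf{Thinness.}
Fix any $h$. The two edges leaving an internal vertex have different labels, so $h$ errs on at least one of them. Mark exactly one such edge at each internal vertex. Let $z\in\Sigma^n$ be uniform and condition on $z_{\le t}$. Each later step of the path takes a marked edge with probability $\frac12$, whatever the earlier steps were. For $s>t$, the event $z_{\le s}\in G_h$ requires the block of $z_{\le s}$ to contain at most $L/4$ marked edges. By Hoeffding's inequality this has probability at most $e^{-L/8}=e^{-n}$. A union bound over $s$ gives $ne^{-n}\le1/n\le1/q$, so $G_h$ is $q$-thin.

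\medskip\noindent\textbf{Utility.}
If $(u_1,\dots,u_k)$ is a chain, then all $k$ blocks lie on one root-to-leaf path, so $\cD$ is realizable. With probability at least $\frac12$ we therefore have
\[
\frac1k\sum_{i=1}^k\err_{\cD_{u_i}}(h)=\err_\cD(h)<\frac14,
\]
and then some $u_i$ lies in $G_h$.

\medskip\noindent\textbf{Privacy.}
Let $U$ and $U'$ be any two tuples that differ only in entry $i$. Each example is drawn by choosing an index in $[k]$ and a position in $[L]$ uniformly. Use the same choices for both tuples. The resulting samples $S,S'$ differ in at most $J$ entries, where $J\sim\mathrm{Binomial}(m,1/k)$ counts how often the index $i$ is chosen.

Since $e^\epsilon\ge2$, an inequality $p\le e^\epsilon p'+\delta$ implies $p+\delta\le e^\epsilon(p'+\delta)$. Fix the choices and pass from $S$ to $S'$ one entry at a time. For every event $E$ this gives
\[
\Pr[\cA(S)\in E]\ \le\ e^{\epsilon J}\bigl(\Pr[\cA(S')\in E]+\delta\bigr)\ \le\ e^{\epsilon m}\Pr[\cA(S')\in E]+\delta e^{\epsilon J}.
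\]
Now average over the choices. We have $\delta\,\mathbb{E}[e^{\epsilon J}]=\delta\bigl(1+\frac{e^\epsilon-1}{k}\bigr)^m\le\delta_k$, and $G_h$ is a function of $h$ alone. Hence $\cM$ is $(\epsilon m,\delta_k)$-DP.
\end{proof}

\begin{thebibliography}{99}
\bibitem{DAm26}
D'Ambrosio.
Finite Littlestone dimension does not imply private learnability for partial concept classes.
As cited in~\cite{YDL26}.
\end{thebibliography}

\end{document}
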